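# Nearest, Not Best: What Federated Learning Converges to under Entropy-Based Filtering

Claude

*Autonomous unpublished manuscript*

## A Problem setting

### A.1 Question

Sageflow [11] discards every local model whose predictions on public data have average entropy above a threshold $E_{th}$. Its authors report that a small threshold hurts accuracy, and they attribute this to the number of benign devices removed. Survival, however, depends on a device's samples, so the survivors are a biased group. **When the filter rejects benign devices, which model does training converge to?**

The natural guess is the accepted model with the smallest loss. We show that for softmax regression with small steps and large batches, the answer is the accepted model **nearest to the true parameter in Euclidean distance**. The two can be far apart. In our example the best accepted model is almost always correct, yet a threshold 10% below the true entropy produces about 14% error. No adversary is involved.

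### A.2 Scenario with only benign devices

**Model:** A model $w$ is a $K\times d$ matrix with zero column sums, and $\|\cdot\|$ is the Frobenius norm. It predicts $p_w(x)=\mathrm{softmax}(wx)$. The negative gradient of the cross-entropy on a sample $(x,y)$ is
$$\xi=(e_y-p_w(x))\,x^\top .$$
For $K=2$ we use the usual logistic parametrization with sigmoid $\sigma$. This changes norms and time only by constant factors.

**Devices:** Each of $N$ devices draws fresh independent samples from its own distribution. On each device, $\|x\|\le1$, $\mathbb E[xx^\top]\succ0$, and every label has conditional probability at least some $p_{min}>0$. A device performs $E$ SGD steps with learning rate $\eta$, on equal mini-batches containing $b$ samples in total. The arrival schedule is independent of the samples, and staleness is less than $J$. Thus $J=1$ means that there are no stragglers.

**Filter:** Let $H(w)$ be the mean entropy of $p_w(x)$ over the bounded public inputs. The accepted set is $\mathcal A=\{H\le E_{th}\}$, where $0<E_{th}<\log K$. On its boundary,
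$$\langle w,\nabla H(w)\rangle=-\mathbb E_{pub}\big[\mathrm{Var}_{j\sim p_w(x)}(wx)_j\big]<0,$$
so the outward normal $n(w)=\nabla H(w)/\|\nabla H(w)\|$ exists. Theorems 1 and 2 hold for any $C^2$ test function $H$ whose gradient does not vanish on $\{H=E_{th}\}$.

**Server:** The surviving local models $w(k)$ are combined as
$$w_{t+1}=(1-\gamma)w_t+\gamma\sum_k\omega_k\,w(k).\tag{1}$$
Here $\omega_k$ is the product of Sageflow's staleness weight (exponent $\lambda$) and loss weight (exponent $\delta$), and $\sum_k\omega_k=1$. We take $0<\gamma<1$, and also allow $\gamma=1$ if $J=1$. A round without survivors leaves the model unchanged and is not counted in $t$.

### A.3 Setup for the theorems

All devices start from $w_0\in\mathcal A$. Put $h=\gamma\eta E$, place $w_t$ at time $\tau=ht$, and interpolate linearly. A *limit trajectory* $w(\tau)$ is any subsequential limit in law as $\eta\to0$, with everything else fixed. Statements about limit trajectories hold almost surely.

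**Assumption 1** *On every device the labels follow $p_{w^*}(x)$, and $H(w^*)>E_{th}$.*

Let $D(w)=\|w-w^*\|$ and $\Delta=\min_{\mathcal A}D$. Let $\Pi$ be the set of accepted models that attain this minimum. Define
$$\rho(w)=\begin{cases}\min_{\theta\ge0}\|w^*-w-\theta n(w)\| & \text{on the boundary of }\mathcal A,\\ \|w^*-w\| & \text{in its interior.}\end{cases}$$
The function $\rho$ is lower semicontinuous. Its zeros are the first-order critical points of the problem $\min_{\mathcal A}D$.

Table 1: Scenarios covered by the theorems

| | Stragglers | Inputs | Labels | Samples $b$ | Threshold |
|---|---|---|---|---|---|
| Theorem 1 | Yes | Non-IID | Assumption 1 | Large | Any below $H(w^*)$ |
| Theorem 2 | No | IID | Assumption 1 | Large | Near $H(w^*)$ |
| Theorem 3 | No | Non-IID | Arbitrary, noisy | Any | Small |

## B Main results

### B.1 Limit of the global model

**Theorem 1** *Suppose Assumption 1 holds, and fix $D_0>D(w_0)$. There are constants $c,C,b_0>0$, depending only on $D_0$, $w^*$, $J$ and the input distributions, such that for $b\ge b_0$ every limit trajectory satisfies*
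$$\frac{d}{d\tau}D(w)^2\le-c\,\rho(w)^2+C\sqrt{\frac{\log b}{b}}\tag{2}$$
*at almost every time with $D(w)\le D_0$.*

*Suppose also that every zero of $\rho$ with $D\le D_0$ belongs to $\Pi$. Then for each $\varepsilon>0$ there is a time $\tau_0$ such that, for all sufficiently large $b$,*
$$\mathrm{dist}(w(\tau),\Pi)\le\varepsilon\quad\text{for all }\tau\ge\tau_0 .$$

The set $\Pi$ is determined by $w^*$ and the filter alone. It does not depend on the number of devices, their input distributions, their delays, or $\gamma,\lambda,\delta$.

### B.2 Sharper bound near the true entropy

**Theorem 2** *Suppose Assumption 1 holds, $J=1$, and all devices have the same distribution. Suppose $D(w_0)\le D_0/2$ and*
$$\langle n(w),w'-w\rangle\le\frac{\|w'-w\|^2}{4D_0}\tag{3}$$
*for all $w\in\partial\mathcal A$ and $w'\in\mathcal A$ within distance $D_0$ of $w^*$. Then $\Pi$ is a single point $w^\dagger$, and for $b\ge b_0$ every limit trajectory satisfies*
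$$\|w(\tau)-w^\dagger\|^2\le2e^{-c\tau}D(w_0)^2+C\,\frac{\log b}{b}\Big(\Delta^2+\frac1b\Big).\tag{4}$$
*The constants $c,C,b_0$ depend only on $D_0$, $w^*$ and the input distribution.*

Condition (3) holds for every convex accepted set. For the entropy filter with $H(w^*)<\log K$, we have $\nabla H(w^*)\ne0$. Taylor's formula then gives (3) for a small $D_0$ that does not depend on $E_{th}$.

The error in (4) is negligible against $\Delta^2$ once $\Delta\gg\sqrt{\log b}/b$. This includes $\Delta\asymp b^{-1/2}$, where a constant fraction of the local models survives (Lemma 3).

### B.3 Small threshold with any batch size

Let $K=2$, and let the public inputs be distributed as $\Sigma^{1/2}g$. Here $\Sigma\succ0$, and $g$ is bounded and has a rotation-invariant density. The entropy is then a decreasing function of $w^\top\Sigma w$, so
$$\mathcal A=\{w^\top\Sigma w\ge R^2\},$$
where $R\to\infty$ as $E_{th}\to0$. Suppose the two largest eigenvalues of $\Sigma$ satisfy $\mu_1>\mu_2$.

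**Theorem 3** *Let $J=1$, and suppose each device's input distribution gives positive probability to every nonempty open cone. The label distributions may differ across devices and are arbitrary apart from the bound $p_{min}$. For every $b\ge1$ and $0<\varepsilon<(\mu_1-\mu_2)/2$ there is $R_0$ with the following property. If $R\ge R_0$ and $\|w_0\|^2\le R^2/(\mu_2+\varepsilon)$, then every limit trajectory satisfies*
$$\frac{w(\tau)^\top\Sigma\, w(\tau)}{\|w(\tau)\|^2}\ge\mu_1-\varepsilon\quad\text{for all large }\tau .$$

Under a strict threshold, training therefore returns approximately the first principal component of the public inputs, whatever the labels say.

## C Impact on classification accuracy

Let $g$ be uniform on the unit disc. Let both the device inputs and the public inputs be distributed as $x=(g_1,\kappa g_2)$, with $0<\kappa<1$. The label depends only on the low-variance feature:
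$$\Pr(y=1\mid x)=\sigma(R_*g_2),\qquad w^*=(0,R_*/\kappa),\qquad R_*>0 .$$
The accepted set is $\{w_1^2+\kappa^2w_2^2\ge R^2\}$.

**Corollary 1** *Suppose $R_*<(1-\kappa^2)R$.*

*(a) The accepted model with the smallest loss is $w^\circ=(R/R_*)w^*$. It is a Bayes classifier.*

*(b) The convergence in Theorem 1 holds from every $w_0\in\mathcal A$ with $D(w_0)<D(w^\circ)$, and such points exist arbitrarily close to $w^\circ$. The set $\Pi$ consists of two models. Each disagrees with the Bayes classifier with probability*
$$\frac1\pi\arccos\frac{R_*}{(1-\kappa^2)R}.$$

*(c) Fix $q=E_{th}/H(w^*)<1$, and let $R_*\to\infty$ and $\kappa\to0$. The error of $w^\circ$ tends to $0$, while the error of the models in $\Pi$ tends to $\frac1\pi\arccos q$.*

The limiting error is 4.5% at $q=0.99$, 14.4% at $q=0.9$, and 33.3% at $q=0.5$. Increasing the weight on the high-variance feature is the shortest way to become confident, so the model does so although that feature does not help to predict the label.

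## D Comparison with earlier work

**Comparison with Sageflow [11]:** Its convergence proof applies an unconditional bound for local SGD to the surviving benign devices (step (d) of inequality (8) in its supplement). Selection among benign devices is therefore absent from the analysis. Its error floor diverges as $\eta\to0$, so it does not locate the limit. Other validation-based filters [9, 12] test models against one another or against the current model, and their analyses give upper bounds on the optimization error. We know of no earlier identification of the limit under a fixed acceptance test.

**Comparison with constrained SGD [10, 5]:** Projecting each iterate onto a constraint set leads to critical points of the *loss* on that set [10]. Rejecting isotropic random steps yields reflection along the normal [5]. Neither describes the rejection of SGD steps, whose noise is shaped by the data. Our passage to limit trajectories is the standard method of [10].

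**Comparison with entropy minimization [7, 3]:** An entropy penalty on unlabeled data is a standard semi-supervised method [7], and under suitable conditions it removes spurious features [3]. Corollary 1 shows that enforcing low entropy by rejection can introduce one.

**Origin of the proof ideas:** Conditioning a sample mean acts as an exponential tilt [4], and the tail estimate we use is in the style of [1]. Label-dependent rejection of samples is known to shift logistic coefficients [6]. SGD is also known to fluctuate isotropically near a minimum when its noise covariance equals the Hessian [8], which suggests a Euclidean picture locally. Our new step is to show that, for large batches, the tilt caused by the filter makes the distance to $w^*$ a Lyapunov function, also far from $w^*$.

## E Proof of Theorem 1

### E.1 Additional notation for the proof

For a device starting from $w$, let $\xi_1,\dots,\xi_b$ be the values of $\xi$ at $w$ on its samples, and let $\bar\xi$ be their mean. Since $\xi$ is bounded by $\sqrt2$ and Lipschitz in $w$, the local model is
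$$w+\eta E\bar\xi+O(\eta^2).\tag{5}$$
Let $A$ be the event that it survives. For a unit vector $n$, put $Z=\langle n,\xi\rangle$ and $S=\sum_i\langle n,\xi_i\rangle$.

Call $w$ an *admissible start* if $H(w)\le E_{th}+\eta^{3/2}$. Let $\mathcal D(w)$ be the set of limit points of $\mathbb E[\bar\xi\mid A]$, over all devices, as $\eta\to0$ and an admissible start tends to $w$.

The constants $c,C$ may change from line to line, and in Sections E and F they do not depend on $b$ or the filter. Constants inside $O(\eta)$ may depend on everything except $\eta$.

We use the Berry–Esseen theorem in the following form [2]. Take $b$ i.i.d. vectors in $\mathbb R$ or $\mathbb R^2$, bounded by $C$ and with covariance at least $cI$. The probability that their sum lies in a convex set is within $C'/\sqrt b$ of the corresponding probability for the Gaussian with the same mean and covariance.

### E.2 Key lemmas and proofs

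**Lemma 1** *The following hold on bounded time intervals for small $\eta$.*

*(a) Consecutive global models differ by $O(\eta)$, and $H(w_t)\le E_{th}+O(\eta^2)$. Hence limit trajectories exist, are Lipschitz, and stay in $\mathcal A$.*

*(b) From an admissible start $w$ we have $\Pr(A)>0$, and for some $s\ge0$,*
$$\{S\le s-1\}\subset A\subset\{S\le s+1\}.\tag{6}$$
*Either $|H(w)-E_{th}|=O(\eta)$ and $n=n(w)$, or every batch survives, $s=2b$ and $n$ is arbitrary.*

*(c) If $J=1$, then $\dot w\in\mathrm{conv}\,\mathcal D(w)$ at almost every time. Also $\langle n(w),\dot w\rangle=0$ at almost every time spent on the boundary.*

*Proof of Lemma 1.* (a) For $J=1$ the first claim is (5). For $J>1$, consider the window $w_{t-J+1},\dots,w_t$. Up to $O(\eta)$, each of $w_t,\dots,w_{t+J-1}$ is a convex combination of this window that gives $w_t$ weight at least $(1-\gamma)^{J-1}$. Every $J-1$ rounds, the diameter of the window thus contracts by the factor $1-(1-\gamma)^{J-1}$ and grows by $O(\eta)$. It therefore stays $O(\eta)$. Taylor's formula applied to (1) now gives
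$$H(w_{t+1})\le(1-\gamma)H(w_t)+\gamma E_{th}+O(\eta^2),$$
which proves the second claim.

(b) If some batch is rejected, then $|H(w)-E_{th}|=O(\eta)$, so $\|\nabla H(w)\|$ is bounded below. By (5), survival means $S\le s'+O(\eta)$, where
$$s'=\frac{b\,(E_{th}-H(w))}{\eta E\|\nabla H(w)\|}\ge-O(\sqrt\eta).$$
Take $s=\max(s',0)$.

If the labels followed $p_w$, then $Z$ would be bounded with mean zero and variance bounded below. Every label actually has probability at least $p_{min}$, so $Z$ is below a fixed negative number with positive probability. A batch of such samples survives.

(c) The loss weights within a staleness group are proportional to the devices' fixed size weights, up to $O(\eta)$. Given the past and the set of survivors, each survivor's batch has its original law conditioned on $A$. So $(w_{t+1}-w_t)/h$ is a convex combination of vectors $\mathbb E[\bar\xi\mid A]$, plus a bounded martingale difference, plus $O(\eta)$.

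By Doob's inequality, $h$ times the partial sums of the martingale differences vanish uniformly in probability. Skorokhod's representation lets us take all the limits almost surely. A difference quotient of $w(\cdot)$ over a short interval is then a limit of averages of conditional means at nearby starts. Shrinking the interval gives the inclusion. At a boundary time $H(w(\cdot))$ is maximal, so its derivative is zero wherever it exists. ∎

For the rest of Sections E and F, Assumption 1 holds and $D=D(w)\le D_0+1$. Fix a device and a unit vector $n$. Let $P_\theta$ be the device's sample distribution reweighted in proportion to $e^{-\theta Z}$, and put
$$v(\theta)=\mathbb E_\theta[\xi],\qquad\zeta(\theta)=\mathbb E_\theta[Z].$$

**Lemma 2** *There is a symmetric positive definite operator $M_\theta$ with*
$$v(\theta)=M_\theta\,(w^*-w-\theta n).\tag{7}$$
*The function $\zeta$ is strictly decreasing and has a root $\theta_0$ with $|\theta_0|\le CD$. For $|\theta|\le|\theta_0|+1$ we have $cI\preceq M_\theta\preceq CI$, $\;-\zeta'(\theta)=\mathrm{Var}_\theta Z\ge c$, and $\|v'\|,\|v''\|\le C$.*

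*Proof of Lemma 2.* We have $Z=(nx)_y-\langle p_w(x),nx\rangle$, and the second term does not involve $y$. Hence
$$P_\theta(y\mid x)\propto\exp\big((w^*x)_y-\theta(nx)_y\big).$$
The reweighted labels thus follow the softmax model with parameter $w^*-\theta n$. With $\psi_x(w)=\log\sum_je^{(wx)_j}$, this gives
$$v(\theta)=\mathbb E_\theta\big[\nabla\psi_x(w^*-\theta n)-\nabla\psi_x(w)\big].$$
So (7) holds with $M_\theta$ equal to the average of $\mathbb E_\theta\nabla^2\psi_x$ over the segment from $w$ to $w^*-\theta n$.

The quadratic form of $\nabla^2\psi_x$ at $u$ is the variance of the entries of $ux$ under the predicted probabilities. These entries sum to zero, so for bounded parameters the form is comparable to $\|ux\|^2$. For bounded $\theta$, the density of $P_\theta$ with respect to $P_0$ is bounded above and below. This gives the bounds on $M_\theta$ and $\mathrm{Var}_\theta Z$. The derivatives of $v$ are cumulants of bounded variables.

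As in Lemma 1(b), $Z$ takes both signs, so $\theta_0$ exists. It is continuous in $(w,n)$ and hence bounded. Taking the inner product of (7) with $n$ gives
$$\theta_0=\frac{\langle n,M_{\theta_0}(w^*-w)\rangle}{\langle n,M_{\theta_0}n\rangle},$$
so $|\theta_0|\le CD$. ∎

Given (6), define $\vartheta=0$ if $\zeta(0)\le s/b$. Otherwise define $\vartheta>0$ by $\zeta(\vartheta)=s/b$. Since $s\ge0$,
$$0\le\vartheta\le\theta_0^+\le CD,\qquad\vartheta\,\zeta(\vartheta)\ge0.\tag{8}$$
Put $G=e^{\vartheta(S-s)}\mathbf 1_A$, which is at most $C$. For any function $f$ of the batch,
$$\mathbb E[f\mid A]=\mathbb E_\vartheta[fG]\,/\,\mathbb E_\vartheta[G].\tag{9}$$

**Lemma 3** *For $b\ge b_0$ we have $\mathbb E_\vartheta[G]\ge c/(1+\vartheta\sqrt b)$ and $\Pr(A)\ge ce^{-CbD^2}$. Moreover,*
$$\langle w^*-w,\bar\xi\rangle\ge c\|w^*-w-\vartheta n\|^2-e,\tag{10}$$
*where $e\ge0$ is a bounded random variable with $\mathbb E[e\mid A]\le C\sqrt{\log b/b}$.*

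*Proof of Lemma 3.* If $\vartheta=0$, the mean of $S$ is at most $s$. Berry–Esseen then gives $\Pr(A)\ge1/2-C/\sqrt b$, which proves the first two claims.

If $\vartheta>0$, then $S$ has mean $s$ under $P_\vartheta$. Put $\ell=C_1+\min(\sqrt b,1/\vartheta)$. For large $b$, the Gaussian mass of $[s-1-\ell,s-1]$ is at least $c\ell/\sqrt b$. Choose the constant $C_1$ to absorb the Berry–Esseen error. The interval then has probability at least $c/(1+\vartheta\sqrt b)$, and $G$ is bounded below on it. This proves the first claim. By Jensen's inequality,
$$\Pr(A)=\mathbb E_\vartheta[G]\,e^{\vartheta s}\big(\mathbb Ee^{-\vartheta Z}\big)^b\ge\mathbb E_\vartheta[G]\,e^{-b\vartheta(\zeta(0)-\zeta(\vartheta))}\ge ce^{-CbD^2}.$$

For (10), let $r=w^*-w-\vartheta n$. By (7) and (8),
$$\langle w^*-w,v(\vartheta)\rangle=\langle r,M_\vartheta r\rangle+\vartheta\zeta(\vartheta)\ge c\|r\|^2 .$$
Take $e=|\langle w^*-w,\bar\xi-v(\vartheta)\rangle|$. The density in (9) is at most $C\sqrt b$, so Hoeffding's inequality gives $\Pr(e>u\mid A)\le\min\{1,\,C\sqrt b\exp(-cbu^2)\}$. Integrating over $u$ completes the proof. ∎

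### E.3 Proof of Theorem 1

Let $V_t=D(w_t)^2$ and $X_t=\max_{t-J<i\le t}V_i$. Let $e_t=\sum_k\omega_ke(k)$ be the weighted mean of the survivors' errors in (10).

A batch affects nothing before its model arrives. So, also with stragglers, a survivor's batch has its original law conditioned on $A$, given the past and the set of survivors. The conditional mean of $e_t$ is therefore at most $C\sqrt{\log b/b}+O(\eta)$.

Fix a time $\tau$ at which the trajectory is differentiable and $D\le D_0$, and write $\rho=\rho(w(\tau))$. For rounds in $[\tau,\tau+u]$, with $w_{i(k)}$ denoting the start of survivor $k$,
$$\begin{aligned}
V_{t+1}&\overset{(a)}{\le}(1-\gamma)V_t+\gamma\sum_k\omega_kD(w(k))^2\\
&\overset{(b)}{\le}X_t-2h\sum_k\omega_k\langle w^*-w_{i(k)},\bar\xi(k)\rangle+O(\eta^2)\\
&\overset{(c)}{\le}X_t-2hc\rho^2+2h\,(e_t+o(1)).
\end{aligned}$$
Here $o(1)$ is nonnegative and vanishes as $\eta\to0$ and then $u\to0$. Step (a) is convexity and step (b) is (5). Step (c) is (10): near a boundary point $n(\cdot)$ is continuous and $\vartheta\ge0$ is bounded, while near an interior point $\vartheta=0$.

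In particular, $X_{t+1}\le X_t+2h(e_t+o(1))$. Applying the display to $J$ consecutive rounds gives
$$X_{t+J}\le X_t-2hc\rho^2+2h\sum_{j=t}^{t+J-1}(e_j+o(1)).$$
Sum this over the blocks in $[\tau,\tau+u]$. The martingale part of $h\sum e_j$ vanishes as in Lemma 1(c), and $X_t=V_t+O(\eta)$. Letting $\eta\to0$, dividing by $u$, and letting $u\to0$ proves (2).

For the second statement, choose $\varepsilon'>0$ so small that $\Delta+\varepsilon'<D_0$ and $\{w\in\mathcal A:D\le\Delta+\varepsilon'\}$ lies within $\varepsilon$ of $\Pi$. On the compact shell $\{w\in\mathcal A:\Delta+\varepsilon'\le D\le D_0\}$, the function $\rho$ is positive and lower semicontinuous. It is therefore at least some $\rho_0>0$. For large $b$, (2) makes $D^2$ decrease at rate at least $c\rho_0^2/2$ throughout the shell. The trajectory thus reaches $D\le\Delta+\varepsilon'$ by time $\tau_0=2D_0^2/(c\rho_0^2)$ and remains there. ∎

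## F Proof of Theorem 2

### F.1 Key lemma and proof

The error in Lemma 3 has the size of one batch's fluctuation. The conditional mean can be located much more accurately. Put
$$\epsilon=\sqrt{\log b}\,\Big(\frac{D}{\sqrt b}+\frac1b\Big).$$

**Lemma 4** *Under (6), there is $\theta\in[0,\theta_0^++C/\sqrt b]$ with $\|\mathbb E[\bar\xi\mid A]-v(\theta)\|\le C\epsilon$.*

*Proof of Lemma 4.* Regress $\xi$ on $Z$ under $P_\vartheta$:
$$\xi=v(\vartheta)+\frac{v'(\vartheta)}{\zeta'(\vartheta)}\,(Z-\zeta(\vartheta))+U.\tag{11}$$
The residual $U$ is bounded, centered, and uncorrelated with $Z$.

*Residual part.* Fix a unit vector $a$, and put $T=\sum_i\langle a,U_i\rangle$ and $L=C\sqrt{b\log b}$. We first show that, for every $u$,
$$|\mathbb E_\vartheta[T\,\mathbf 1(S\le u)]|\le C\sqrt{\log b}.\tag{12}$$
Add an independent random sign to each summand of $T$. This preserves the expectation in (12) and makes the covariance of the summands of $(T,S)$ diagonal and bounded below. The matching Gaussian has independent coordinates, so Berry–Esseen gives
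$$|P_\vartheta(T>t,\,S\le u)-P_\vartheta(T<-t,\,S\le u)|\le C/\sqrt b .$$
Integrating over $0<t<L$, and using Hoeffding's inequality for $t>L$, proves (12).

Next, consider
$$G_0=e^{\vartheta(S-s)}\mathbf 1(S\le s)=\mathbf 1(S\le s)-\int_{-\infty}^s\vartheta e^{\vartheta(u-s)}\mathbf 1(S\le u)\,du .$$
By (12), $|\mathbb E_\vartheta[TG_0]|\le C\sqrt{\log b}$. By (6), $G-G_0$ is bounded and supported on $\{|S-s|\le1\}$, an event of probability at most $C/\sqrt b$. Splitting at $|T|=L$ shows that this difference also contributes at most $C\sqrt{\log b}$. Then (8), (9) and Lemma 3 give
$$\|\mathbb E[\bar U\mid A]\|\le C\sqrt{\log b}\,\frac{1+\vartheta\sqrt b}{b}\le C\epsilon .$$

*Normal part.* Let $\chi=\zeta(\vartheta)-\mathbb E[S/b\mid A]$. We claim that
$$-C/b\le\chi\le C/\sqrt b .$$

Suppose $\vartheta=0$. Then $\Pr(A)\ge c$, and Cauchy–Schwarz gives the upper bound. On $A^c$ we have $S-b\zeta(0)>-1$. Since $S-b\zeta(0)$ is centered, $\mathbb E[(S-b\zeta(0))\mathbf 1_A]\le1$, which gives the lower bound.

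Suppose $\vartheta>0$. Then $b\zeta(\vartheta)=s$, and $S\le s+1$ on $A$ gives the lower bound. Also $(s-S)G\le\min(|S-s|,1/\vartheta)$, so $\mathbb E_\vartheta[(s-S)G]\le C\min(\sqrt b,1/\vartheta)$. Dividing by $b\,\mathbb E_\vartheta[G]$ gives the upper bound.

Finally take $\theta=\vartheta+\chi^+/|\zeta'(\vartheta)|$. Taylor's formula gives
$$v(\theta)=v(\vartheta)-\chi\,\frac{v'(\vartheta)}{\zeta'(\vartheta)}+O(1/b).$$
Comparing with the conditional mean of (11) proves the lemma. ∎

### F.2 Proof of Theorem 2

We first show that, at almost every time with $D\le D_0$,
$$\frac{d}{d\tau}D^2\le-c\rho^2+C\epsilon^2.\tag{13}$$
In the interior, $\dot w=v(0)=M_0(w^*-w)$, and (13) follows at once.

On the boundary, Lemmas 1(c) and 4 give a probability measure $\nu$ on $[0,\theta_0^++C/\sqrt b]$ with
$$\dot w=\int v\,d\nu+O(\epsilon),\qquad\int\zeta\,d\nu=O(\epsilon).$$
The second relation is the first one combined with $\langle n,\dot w\rangle=0$.

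Suppose $\theta_0\ge0$. On the support of $\nu$ we have $-C/\sqrt b\le\zeta\le CD$. Integrating $(\zeta+C/\sqrt b)(CD-\zeta)\ge0$ gives $\int\zeta^2d\nu\le C\epsilon$. By Lemma 2, $v$ is a function of $\zeta$ with two bounded derivatives. Expanding it at $\zeta=0$ gives $\dot w=v(\theta_0)+O(\epsilon)$.

Suppose $\theta_0<0$. Then $\zeta(\theta)\le-c\theta$ on the support of $\nu$. Hence $\int\theta\,d\nu=O(\epsilon)$ and $\dot w=v(0)+O(\epsilon)$.

In both cases put $r=w^*-w-\theta_0^+n$. Then
$$-\frac12\frac{d}{d\tau}D^2\overset{(a)}{=}\langle r,\dot w\rangle\overset{(b)}{\ge}c\|r\|^2-C\epsilon\|r\|\overset{(c)}{\ge}\frac c2\rho^2-C\epsilon^2 .$$
Step (a) uses $\langle n,\dot w\rangle=0$, step (b) uses (7), and step (c) uses Young's inequality and $\|r\|\ge\rho$. This proves (13).

Now take $w,w'\in\mathcal A$ within $D_0$ of $w^*$. Write $w^*-w=\theta n+r'$, with $\|r'\|=\rho(w)$ and $0\le\theta\le D_0$, where $\theta=0$ in the interior. By (3),
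$$D(w')^2\ge D(w)^2-2\rho(w)\|w'-w\|+\tfrac12\|w'-w\|^2 .$$
Apply this in both directions to $w$ and a point $w^\dagger\in\Pi$, for which $\rho(w^\dagger)=0$. With $Y=D(w)^2-\Delta^2$, we obtain
$$\tfrac12\|w-w^\dagger\|^2\le Y\le2\rho(w)^2.\tag{14}$$
In particular, $w^\dagger$ is unique. For $b\ge b_0$, (13) and (14) give
$$\dot Y\le-cY+C\,\frac{\log b}{b}\Big(\Delta^2+\frac1b\Big).$$
Since $D(w_0)\le D_0/2$, Grönwall's inequality shows that the trajectory never reaches $D=D_0$ when $b_0$ is large. Together with (14), it also yields (4). ∎

## G Proofs of Theorem 3 and Corollary 1

### G.1 Proof of Theorem 3

Consider the shell of accepted models with
$$\frac{R^2}{\mu_1-\varepsilon}\le\|w\|^2\le\frac{R^2}{\mu_2+\varepsilon/2}.$$
At a point of $\partial\mathcal A$ in this shell, put $u=w/\|w\|$ and $a=-n(w)=\Sigma w/\|\Sigma w\|$. Then $u^\top\Sigma u\in[\mu_2+\varepsilon/2,\mu_1-\varepsilon]$, so $u$ is not an eigenvector. By compactness, $\|a-u\|\ge2\varepsilon_1$ for some $\varepsilon_1>0$ independent of $R$.

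For any distinct unit vectors $u,a$, the open cone $\{u\cdot x<0<a\cdot x\}$ contains $a-u$. It therefore has positive probability. By compactness, there is $c>0$ independent of $R$ such that the event
$$B=\{y=1,\ u\cdot x<-c,\ a\cdot x>c\}$$
has probability at least $c$ on every device whenever $\|a-u\|\ge\varepsilon_1$.

Here $\xi=(y-\sigma(w\cdot x))x$. Every sample satisfies $\langle w,\xi\rangle\le\sup_t t\,\sigma(-t)<1$. A sample in $B$ satisfies
$$\langle a,\xi\rangle\ge c/2,\qquad\langle w,\xi\rangle\le-c\|w\|/2 .$$
By (5) and the first of these inequalities, a batch contained in $B$ survives from an admissible start once $\eta$ is small. Hence
$$\mathbb E\big[\langle w,\bar\xi\rangle\mathbf 1_A\big]\le1-c^{\,b+1}\|w\|/2\le-1$$
for large $R$. Dividing by $\Pr(A)\le1$ gives $\langle w,\mathbb E[\bar\xi\mid A]\rangle\le-1$. Near an interior point of $\mathcal A$ every batch survives, and the same bound follows by taking $a=-u$.

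By Lemma 1(c), $\frac{d}{d\tau}\|w\|^2\le-2$ at almost every time spent in the shell. So $\|w\|^2$ falls to at most $R^2/(\mu_1-\varepsilon)$ and stays there. Since $w^\top\Sigma w\ge R^2$, the theorem follows. ∎

### G.2 Proof of Corollary 1

Parametrize the boundary by $w_\varphi=(R\sin\varphi,\,R\cos\varphi/\kappa)$ with $|\varphi|\le\pi$. By rotation invariance, $w_\varphi$ disagrees with $w^*$ with probability $|\varphi|/\pi$.

(a) The loss is strictly convex and its minimizer $w^*$ lies outside $\mathcal A$, so its minimum over $\mathcal A$ is on the boundary. There it equals
$$\mathbb E\log(1+e^{Rg_1})-R\cos\varphi\;\mathbb E[g_2\sigma(R_*g_2)].$$
The last expectation is positive, so the minimum is at $\varphi=0$.

(b) We have
$$D(w_\varphi)^2=R^2(1-\cos^2\varphi)+(R\cos\varphi-R_*)^2/\kappa^2 .$$
This is a strictly convex quadratic in $\cos\varphi$, minimized at $\cos\varphi=R_*/((1-\kappa^2)R)<1$. The only other critical points are $\varphi=0$ and $\varphi=\pi$. The first is a strict local maximum along the boundary, and the second is farther from $w^*$. Apply Theorem 1 with $D(w_0)<D_0<D(w^\circ)$.

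(c) Let $f$ be the density of $g_1$, and let $H_2$ be the binary entropy. Dominated convergence gives
$$R\,E_{th}=\int H_2(\sigma(t))f(t/R)\,dt\;\longrightarrow\;f(0)\int H_2(\sigma(t))\,dt .$$
The product $R_*H(w^*)$ has the same limit, so $R_*/R\to q$. The Bayes error $\mathbb E\,\sigma(-R_*|g_2|)$ tends to zero, and (b) gives the claim. ∎

## H Additional discussions on the impact of $E_{th}$

**Choice of threshold:** A threshold is usually chosen to separate benign entropies from adversarial ones. Our results add a second requirement: it should exceed the entropy of the true predictor. In the limit of Corollary 1(c), the error grows like $\sqrt{2(1-q)}/\pi$ as soon as this requirement fails. Adding devices does not remove the bias.

**Effect of whitening:** For elliptical public inputs, the server can whiten the features using its unlabeled data. The accepted set then becomes the exterior of a ball, and the nearest accepted model is a positive multiple of $w^*$. In the binary setting with $w^*\ne0$, the limit in Theorem 1 is then a Bayes classifier.

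**Scope of the results:** The theorems concern linear softmax models, possibly on frozen features, trained on fresh samples in the limit of small steps. They do not cover the convolutional networks in the experiments of [11]. The convergence statements require the initial conditions given above.

For a fixed gap $\Delta$, survival can be exponentially rare in $b$, so Theorem 1 identifies the destination without bounding the running time. Theorem 2 shows that the same destination is reached when a constant fraction of models survives. Theorem 3 includes $b=1$, but our bound on its $R_0$ grows exponentially with $b$.
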